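# Perfect simulation in polynomial time for thin rods and weakly interacting marked point processes in a fixed window

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise interaction marked point processes are considered in a fixed window, with intensity parameter at most $zN$ and integrated interaction of order $1/N$. The interaction is assumed to be stable, with attraction at most of order $1/N$ per pair, and to be approximable in operator norm by its averages over finitely many cells. Examples are hard rods of diameter $1/(2N)$ in three dimensions, and Candy and multi-type Strauss models with interaction parameters $1-O(1/N)$. It is shown that for every fixed $z$, however large, an exact sample can be generated in $O(N^{13})$ expected operations. Only the implied constant depends on $z$, the window and the model. Monotonicity, local stability and decay of correlations are not required, and the class contains models for which every Markov chain that updates one point at a time is exponentially slow.

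*Keywords:* Bernoulli factory; Exact simulation; Hard rods; Marked point process; Spatial birth-and-death process

## 1. Introduction

Coupling from the past (Propp and Wilson, 1996) turns a Markov chain into an exact sampler. Versions for point processes are due to Kendall and Møller (2000) and Ferrari et al. (2002). Van Lieshout and Stoica (2006) carried four such methods over to marked patterns and compared them on the unit square, using multi-type and line segment models. They met two obstacles: a high intensity parameter, and interactions that are neither attractive nor repulsive. Their remedy for both was to discretise locations and marks, at the price of sampling from a different model.

Later work has quantified the first obstacle. Consider a repulsive pair interaction $\gamma$ and intensity parameter $\beta$. Write $V$ for the integral of $1-\gamma$, and call $\beta V$ the *reduced intensity*. The branching process that bounds the clan of ancestors is subcritical for $\beta V<1$, and swap moves extend the range of efficient simulation to $\beta V<2$ (Huber, 2012). For finite range interactions, Anand et al. (2023), building on Michelen and Perkins (2022), obtained nearly linear time for $\beta V<e$, and more generally under strong spatial mixing. Recent analyses of the birth-and-death process through its spectral gap are given by Kuchukova et al. (2026) and Göbel et al. (2026).

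All these results rest on decay of correlations or on rapid mixing of local dynamics, and both can fail at a phase transition. For segment processes the explicit bounds are also far from the region of interest. Thin hard rods in space are predicted to align spontaneously (Onsager, 1949), and the numerical solution of Onsager's theory places the transition at $\beta V\approx4.7\times10^3$ (computed from the coexistence densities in Vroege and Lekkerkerker, 1992).

Here we remove the upper bound on the reduced intensity for a broad class of models. The window is fixed, and the number of points, of order $N$, grows while the objects become thin or the interaction becomes weak. Under assumptions (A1)–(A3) below, Theorem 1 gives an exact sampler of expected cost $O(N^{13})$ at every fixed reduced intensity. Stable weak attraction is allowed, so the second obstacle disappears too. In this setting, critical points and competing phases affect the bound only through its constant. To our knowledge no polynomial bound was available for thin hard rods at arbitrary reduced intensity, even for approximate sampling. Unlike the results quoted above, ours gives no useful control over growing windows.

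The proof has three parts. First, we add a repulsion that depends only on finitely many cell counts, and cancel it by a Gaussian random field. This Hubbard–Stratonovich device was used for spin systems by Bauerschmidt and Bodineau (2019) and by Koehler et al. (2022). The latter paper, the closest to ours, samples approximately from Ising models of approximately low rank, in a time whose exponent grows with the rank. Given the field, our process has a spectral gap by the Bochner argument of Boudou et al. (2006), Kondratiev et al. (2013) and Göbel et al. (2026).

Second, we show that, given the field, cumulants of the cell counts of every fixed order are $O(N^{1+\varepsilon})$, even in the presence of hard cores. This is the main new estimate. It uses commutation relations in the spirit of Helffer and Sjöstrand (1994), and it makes the exponent independent of the number of cells. Third, approximate normalising constants are converted into exact samples by the telescoping scheme of Jerrum et al. (1986), implemented with Bernoulli factories.

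Section 2 states the theorem and checks its assumptions for several models. The Gaussian mixture is constructed in Section 3, and the cumulants are bounded in Section 4. Section 5 deals with normalising constants and Section 6 with the exact algorithm. Section 7 discusses the limitations.

## 2. Marked point processes

### 2.1. Definitions and main result

Let $K\subset\mathbb R^d$ be a box, scaled to unit volume, and let $M$ be a Polish mark space with a probability measure $\nu_M$. Equip $E=K\times M$ with the product $\mu$ of Lebesgue measure and $\nu_M$. For each $N\ge1$, let $\gamma=\gamma_N:E^2\to[0,\infty)$ be symmetric and measurable. An *activity* is a bounded measurable function $a\ge0$ on $E$. For a configuration $\mathbf y=\{\xi_1,\dots,\xi_n\}$ put

$$w_a(\mathbf y)=N^n\prod_i a(\xi_i)\prod_{i<j}\gamma(\xi_i,\xi_j),\qquad Z(a)=\sum_{n\ge0}\frac1{n!}\int w_a\,d\mu^n .$$

The target $\pi_a$ is the law whose density with respect to a Poisson process of intensity measure $\mu$ is proportional to $w_a$.

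Set $F=F_N=N(1-\gamma_N)$. Kernels are identified with integral operators on $L^2(\mu)$, and $\|\cdot\|$ is the operator norm. The *row sums* of a kernel $k$ are the integrals $\int|k(\xi,\eta)|\,\mu(d\eta)$. Their supremum bounds $\|k\|$ when $k$ is symmetric. A partition of $E$ into cells $E_1,\dots,E_r$ of masses $v_i>0$ defines the averaging projection $\Pi$, whose kernel is $1/v_i$ on $E_i\times E_i$ and zero elsewhere.

We assume the following, with a constant $c>0$ that does not depend on $N$.

- **(A1)** $F_N\ge-c$ pointwise, and the row sums of $F_N$ are at most $c$.
- **(A2)** $\prod_{i<j}\gamma_N(\xi_i,\xi_j)\le e^{cn}$ for all $n$ and all $\xi_1,\dots,\xi_n$.
- **(A3)** For every $\varepsilon>0$ there is a finite partition with $\|F_N-\Pi F_N\Pi\|\le\varepsilon$ for all large $N$.

Condition (A2) is Ruelle stability, and it is automatic for repulsive models. Condition (A3) involves only the operator norm. It allows $F_N$ to take just the values $0$ and $N$, as it does for hard objects.

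An *operation* is a draw from $\mu$ or from the uniform distribution on $(0,1)$, an evaluation of $a$, of $\gamma$ or of the cell containing a point, or an elementary operation on real numbers, including comparison, $\exp$ and $\log$.

**Theorem 1.** *Assume (A1)–(A3) and fix $z\ge1$. There are an algorithm and a constant $C$, depending on $z$ and on the family $(E,\mu,\gamma_N)$, with the following property. For every $N\ge1$ and every activity $a\le z$, the algorithm returns a configuration with law exactly $\pi_a$, using at most $CN^{13}$ operations in expectation.*

Below, $C$ and the constants in $O(\cdot)$ may depend on anything that is fixed before $N$, but not on $N$ or on the particular activity. We shall use two consequences of (A2) and $n!\ge(n/e)^n$. If $a\le\zeta$, then

$$1\le Z(a)\le\exp(\zeta e^cN),\qquad \frac{(\zeta e^cN)^n}{n!}\le e^{-n}\quad\text{for }n>8\zeta e^cN. \tag{1}$$

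### 2.2. Models

Condition (A3) holds if, for each $\varepsilon>0$, some bounded kernel $k$ not depending on $N$ satisfies $\|F_N-k\|\le\varepsilon$ for large $N$. Indeed,

$$\|F_N-\Pi F_N\Pi\|\le2\|F_N-k\|+\|k-\Pi k\Pi\| .$$

By martingale convergence in $L^2(\mu^2)$, the last term tends to zero along any refining sequence of partitions that generates the Borel sets. One may therefore use products of location cells and mark cells.

#### 2.2.1. Thin hard rods

Let $d=3$. A mark consists of a length $l\in[l_{\min},l_{\max}]\subset(0,\infty)$ and an independent direction $\omega$, uniform on the sphere. A marked point represents the segment with that centre, length and direction. Put $D=1/(2N)$. Let $\gamma=0$ if two segments are within distance $D$, and $\gamma=1$ otherwise.

For given marks, the excluded differences of centres form the $D$-neighbourhood of the centred parallelogram with sides $l\omega$ and $l'\omega'$. Up to a set of volume $O(D^2)$, this is a prism of height $2D$. Hence (A1) holds, and (A2) is trivial.

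For (A3), note that $F_N$ is the restriction to $K$ of a convolution operator on $L^2(\mathbb R^3\times M)$. Its Fourier symbol at frequency $q$ is the operator on $L^2(\nu_M)$ with kernel

$$ll'|\omega\times\omega'|\,\operatorname{sinc}\frac{l\,q\cdot\omega}2\,\operatorname{sinc}\frac{l'q\cdot\omega'}2\,\operatorname{sinc}(D\,q\cdot\mathbf e)+O(D),$$

uniformly in $q$. Here $\operatorname{sinc}t=t^{-1}\sin t$, and $\mathbf e$ is a unit normal to the parallelogram. The mean of $\operatorname{sinc}^2(l\,q\cdot\omega/2)$ over $\omega$ is at most $\pi/(l|q|)$, so the symbol has Hilbert–Schmidt norm $O(|q|^{-1/2}+D)$.

Now discard the frequencies $|q|>R$, the last sinc factor and the error term. This changes the operator by $O(R^{-1/2}+RD)$ in norm, and leaves a bounded kernel that does not depend on $N$. Since $R$ is arbitrary, (A3) follows.

#### 2.2.2. Candy and multi-type models

Let $\gamma_N=\exp(-k/N)$, where $k$ is bounded and symmetric and $\sum_{i<j}k(\xi_i,\xi_j)\ge-Cn$. Then $F_N\to k$ uniformly, so (A1)–(A3) hold. This covers multi-type Strauss processes with parameters $\exp(-\theta_{ij}/N)$, $\theta_{ij}\ge0$.

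It also covers the Candy model of van Lieshout and Stoica (2006, Section 2.1.3) with $\beta=zN$, rejection parameter $\exp(-\theta_{\rm r}/N)$ and orientation parameter $\exp(-\theta_{\rm o}/N)$, where $\theta_{\rm r},\theta_{\rm o}\ge0$. Small negative values of $\theta_{\rm o}$ are allowed as well, which mixes attraction with repulsion. To see this, split $E$ into $m$ sets within each of which all pairs are subject to the rejection penalty. Among $n$ segments there are then at least $n^2/(2m)-n/2$ such pairs, so $\theta_{\rm o}\ge-\theta_{\rm r}/m$ suffices for stability.

#### 2.2.3. Two examples concerning the scope of the theorem

Theorem 1 applies where local dynamics fail. Take two equally likely types and $a\equiv20$, with $\gamma=e^{-1/N}$ for all pairs of unlike type and $\gamma=1$ otherwise. The type counts $(n_1,n_2)$ have weight

$$\frac{(10N)^{n_1+n_2}}{n_1!\,n_2!}\,e^{-n_1n_2/N},$$

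so $Z(a)\ge e^{10N}$. If $|n_1-n_2|\le1$ and $t=\min(n_1,n_2)/N$, the weight is at most $10\exp\{N(2+2t\log10-t^2)\}$. The event $|n_1-n_2|\le1$ therefore has probability $O(e^{-2N})$. It separates two sets of equal probability for every chain that adds, deletes or changes one point per step. All such chains need exponentially many steps to mix.

Condition (A3) cannot simply be omitted. Let the marks be the vertices of a cubic graph on $3N$ vertices, and let $\gamma=0$ for adjacent marks and $\gamma=1$ otherwise. Then (A1) and (A2) hold with $c=1$. For activities with values in $\{0,6\}$ depending only on the mark, the set of marks in use follows the hard-core model of fugacity $e^2-1>4$ on an induced subgraph. A polynomial sampler for all these models would yield a randomised approximation scheme for the partition function. By Sly and Sun (2014), none exists on cubic graphs above fugacity $4$ unless NP = RP.

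## 3. Representation as a Gaussian mixture

Throughout Sections 3–5 we fix $\zeta\ge1$ and put

$$\alpha=8\zeta e^c,\qquad u^*=c\alpha+2c\zeta e^{c\alpha}+1,\qquad B=\zeta e^{u^*}.$$

These constants do not involve a partition. We may therefore choose $E_1,\dots,E_r$ from (A3) with $\varepsilon=1/(4B)$. Define

$$P(\xi,\eta)=c+c\,\Pi(\xi,\eta),\qquad\tilde\gamma=\gamma e^{-P/N},\qquad g=1-\tilde\gamma,\qquad\tilde F=Ng .$$

Let $\tilde Z(a)$ be the normalising constant for the interaction $\tilde\gamma$. For $u\in\mathbb R^r$, write $ae^u$ for the activity equal to $ae^{u_i}$ on $E_i$. Let $\varphi$ be the Gaussian density with covariance matrix and means

$$\Sigma_{il}=\frac cN\Big(1+\frac{\mathbf 1\{i=l\}}{v_i}\Big),\qquad-\tfrac12\Sigma_{ii}\quad(1\le i,l\le r).$$

Finally, put $U=[-1,u^*]^r$.

**Lemma 2.** *For large $N$ the following hold.*

*(i) $0\le g\le1$, the row sums of $\tilde F$ are at most $4c$, and $\|\tilde F-F-P\|=O(1/N)$. The spectrum of $\tilde F$ lies in $[-1/(2B),\infty)$.*

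*(ii) For some $c'>0$, uniformly in $a\le\zeta$,*

$$\int_U\varphi(u)\tilde Z(ae^u)\,du=\big(1-O(e^{-c'N})\big)Z(a).$$

**Proof.** By (A1), $\gamma\le e^{c/N}$, so $0\le g\le1$. Since $P$ is bounded, $|\tilde F-F-P|\le C(1+|F|)/N$ pointwise. The row sums of $P$ equal $2c$. This gives the bounds on row sums and norm. The constant kernel and $\Pi(F+cI)\Pi$, with $I$ the identity, are positive semidefinite. Hence $F+P\ge-I/(4B)$ as an operator, and (i) follows.

Let $\mathbf n=(n_1,\dots,n_r)$ be the cell counts of $\mathbf y$. The Gaussian Laplace transform gives

$$\int\varphi(u)e^{u\cdot\mathbf n}du=\exp\Big\{\frac1N\sum_{i<j}P(\xi_i,\xi_j)\Big\},$$

which cancels the added repulsion. Thus $\varphi(u)\tilde Z(ae^u)/Z(a)$ is the density of $u$ in a joint law in which $\mathbf y$ has law $\pi_a$. Given $\mathbf y$, the vector $u$ is Gaussian with covariance $\Sigma$ and means

$$\frac{cn}N+\frac{cn_i}{Nv_i}-\frac{\Sigma_{ii}}2 .$$

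By (1), $n\le\alpha N$ except with exponentially small probability. Conditioned on this event, the process has Papangelou conditional intensity at most $N\zeta e^{c\alpha}$. It is then stochastically dominated by a Poisson process of that intensity (Georgii and Küneth, 1997). So $n_i\le2\zeta e^{c\alpha}Nv_i$ for all $i$, again up to an exponentially small probability. The conditional means then lie in $[-O(1/N),u^*-1]$, and the variances are $O(1/N)$. This proves (ii). ∎

## 4. Analysis by spatial birth-and-death processes

### 4.1. Commutation relations

Fix an activity $a\le B$, and let $\pi$ be the law of the process with interaction $\tilde\gamma$. Its conditional intensity is $Nb$, where

$$b(\xi;\mathbf y)=a(\xi)\prod_{\eta\in\mathbf y}\tilde\gamma(\xi,\eta)\le B .$$

Write $\nabla_\xi h(\mathbf y)=h(\mathbf y\cup\xi)-h(\mathbf y)$. The law $\pi$ is reversible for the birth-and-death process with generator

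$$\mathcal Lh(\mathbf y)=\sum_{\xi\in\mathbf y}[h(\mathbf y\setminus\xi)-h(\mathbf y)]+\sum_{i=1}^rT_ih(\mathbf y),\qquad T_ih(\mathbf y)=N\int_{E_i}b(\eta;\mathbf y)\nabla_\eta h(\mathbf y)\,\mu(d\eta).$$

We work with measurable functions that grow at most exponentially in the number of points. All operators below preserve this class, and Poisson domination justifies the integrations and the use of generators on it.

For $\theta>1$ we have $\mathcal L\theta^n\le[(\theta-1)NB-(1-\theta^{-1})n]\theta^n$. From states with boundedly many points, the probability of being empty at time one is bounded below. For fixed $N$ the process is therefore exponentially ergodic in the supremum norm weighted by $\theta^n$ (Down et al., 1995). Consequently

$$Sh=\int_0^\infty\big(e^{t\mathcal L}h-\pi(h)\big)\,dt$$

belongs to our class and solves $-\mathcal LSh=h-\pi(h)$.

For $j\ge1$ put $[j]=\{1,\dots,j\}$, and write $\xi_J=\{\xi_i:i\in J\}$ for $J\subset[j]$. We regard $\nabla^jh=\nabla_{\xi_1}\cdots\nabla_{\xi_j}h$ as a function of $(\xi_1,\dots,\xi_j,\mathbf y)$. Norms $\|\cdot\|_p$ of such functions, and of operators between them, refer to the measures

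$$d\mathcal C_j=\prod_{i=1}^jb(\xi_i;\mathbf y\cup\xi_{[i-1]})\,\mu(d\xi_i)\;\pi(d\mathbf y).$$

The measure $\mathcal C_j$ is symmetric in the $\xi_i$ and has mass at most $B^j$. For $J\subset[j]$, and for $w$ depending on $j-|J|+1$ marked points and on $\mathbf y$, define

$$R_Jw(\xi_{[j]},\mathbf y)=N\int b(\eta;\mathbf y\cup\xi_{[j]\setminus J})\prod_{i\in J}g(\xi_i,\eta)\;w(\eta,\xi_{[j]\setminus J},\mathbf y)\,\mu(d\eta).$$

For $1\le p\le\infty$ we have

$$\|R_\emptyset\|_p\le CN,\qquad\|R_J\|_p\le CN^{-(|J|-1)/p}\quad(J\neq\emptyset). \tag{2}$$

Indeed, the $L^\infty$ norm is at most $BN$ for $J=\emptyset$, and at most $4cB$ otherwise. For the $L^1$ norm, put the variables $\xi_J$ last in $\mathcal C_j$, bound their factors $b$ by $B$, and integrate them against $g(\cdot,\eta)$. This gives the bound $N(4cB/N)^{|J|}$. Riesz–Thorin interpolation yields (2).

For any function $f$ of $\mathbf y$,

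$$\nabla_\xi[b(\eta;\cdot)f]=b(\eta;\cdot)\,[\tilde\gamma(\xi,\eta)\nabla_\xi f-g(\xi,\eta)f]. \tag{3}$$

Iterating this rule gives

$$\nabla^j\sum_iT_ih=\sum_{J\subset[j]}(-1)^{|J|}R_J\nabla^{j-|J|+1}h. \tag{4}$$

Formula (4) and the bounds (2) also hold for a single $T_i$, with $\eta$ restricted to $E_i$.

Let $-A$ be the generator, acting on $\mathbf y$ for fixed $\xi_{[j]}$, of the process with unit death rate and birth rate $Nb(\cdot\,;\mathbf y\cup\xi_{[j]})$. This process is reversible for the conditional law of $\mathbf y$ under $\mathcal C_j$. So $A$ is self-adjoint and non-negative, and $e^{-tA}$ is a contraction on every $L^p(\mathcal C_j)$.

Write $G_i=R_{\{i\}}$, with $\eta$ placed in the $i$th argument of $w$, and set

$$H_j=j+A+\sum_{i=1}^jG_i .$$

Commuting $\nabla^j$ with the death part of $\mathcal L$ produces the extra term $-j\nabla^jh$. Together with (4), this gives

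$$\nabla^j\mathcal Lh=-H_j\nabla^jh+\sum_{|J|\ge2}(-1)^{|J|}R_J\nabla^{j-|J|+1}h. \tag{5}$$

Fix all variables except $\xi_i$, and abbreviate $b=b(\cdot\,;\mathbf y\cup\xi_{[j]\setminus\{i\}})$. On this fibre the measure is $b\,d\mu$, and $G_iw=\tilde F(bw)$. Thus $G_i$ is self-adjoint. By Lemma 2,

$$\int bw\,\tilde F(bw)\,d\mu\ge-\frac1{2B}\int b^2w^2\,d\mu\ge-\frac12\int bw^2\,d\mu .$$

Hence $G_i\ge-1/2$ and $H_j\ge j/2$ on $L^2(\mathcal C_j)$.

**Lemma 3.** *For large $N$ and $a\le B$, the birth-and-death process started from $\emptyset$ is within total variation distance $e^{-N}$ of $\pi$ at time $(B+2)N$.*

**Proof.** The Dirichlet form is $N\|\nabla h\|_2^2$. By (5), $\nabla Sh=H_1^{-1}\nabla h$, so

$$\operatorname{Var}_\pi h=N\langle\nabla h,\nabla Sh\rangle\le2N\|\nabla h\|_2^2 .$$

The spectral gap is therefore at least $1/2$. Since $\pi(\emptyset)\ge e^{-BN}$, the distance at time $t$ is at most $e^{(BN-t)/2}$. ∎

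### 4.2. A resolvent bound

By (2), the last sum in (5) gains the most when $p$ is close to one. Interpolation alone controls $H_j^{-1}$ only for $p$ close to two. We cover the whole range by showing that the terms of $H_j$ almost commute.

**Lemma 4.** *For every $j\ge1$ and $1<p<2$ there is a constant $C$ such that $\|H_j^{-1}\|_p\le C$ for all large $N$ and all $a\le B$.*

**Proof.** Given $\varepsilon>0$, take a projection $\Pi'$ from (A3) and write

$$\tilde F=F'+F'',\qquad F'=\Pi'F\Pi'+P .$$

The kernel $F'$ is symmetric and bounded uniformly in $N$. Its row sums are at most $3c$, and those of $F''$ are at most $7c$. For large $N$, $\|F''\|\le2\varepsilon$. Split $G_i=G_i'+G_i''$ accordingly. On each fibre, $\|G_i''\|_2\le2B\varepsilon$ and $\|G_i''\|_1\le7cB$.

*Step 1: decay on a fibre.* Choose $\varepsilon$ so small that $\|G_i''\|_p\le1/2$ by interpolation. A fibre has mass at most $B$. So $G_i'$ maps its $L^p$ space boundedly into its $L^2$ space, which in turn embeds boundedly into $L^p$. Now use Duhamel's formula

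$$e^{-t(1+G_i)}=e^{-t(1+G_i'')}-\int_0^te^{-(t-s)(1+G_i)}\,G_i'\,e^{-s(1+G_i'')}\,ds .$$

Estimate the left exponential in the integral on $L^2$, and the right one on $L^p$. This gives $\|e^{-t(1+G_i)}\|_p\le(1+Ct)e^{-t/2}$ on every fibre, hence on $L^p(\mathcal C_j)$. Fix $\tau$ for which this bound is at most $1/2$.

*Step 2: factorisation.* We claim that, uniformly in $a$,

$$\Big\|e^{-\tau H_j}-e^{-\tau A}\prod_{i=1}^je^{-\tau(1+G_i)}\Big\|_2\longrightarrow0\qquad(N\to\infty). \tag{6}$$

Take a new, arbitrarily small $\varepsilon$. Replacing every $G_i$ by $G_i'$ changes both operators by at most $C_0\varepsilon$, with $C_0$ independent of $\varepsilon$. So it suffices to prove (6) for the $G_i'$.

For $i\ne l$, fix all variables except $\xi_i$ and $\xi_l$. The fibre measure is $b(\eta)b(\eta')\tilde\gamma(\eta,\eta')\,d\mu^2$, with $b$ conditioned on the fixed variables. Relative to this measure, the commutator $[G_i',G_l']$ has kernel

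$$F'(\xi_i,\eta)F'(\xi_l,\eta')\,[g(\xi_i,\eta')-g(\xi_l,\eta)].$$

Its absolute row and column integrals are $O(1/N)$, so $\|[G_i',G_l']\|_2=O(1/N)$.

Next consider the form of $A$,

$$\mathcal E(w,w')=N\int d\mathcal C_j\int b(\chi;\mathbf y\cup\xi_{[j]})\,\nabla_\chi w\,\nabla_\chi w'\,\mu(d\chi).$$

On the fibre of $\xi_i$, rule (3) gives

$$\nabla_\chi G_i'w(\xi_i)=\int F'(\xi_i,\eta)b(\eta)\tilde\gamma(\eta,\chi)\nabla_\chi w(\eta)\,\mu(d\eta)-\int F'(\xi_i,\eta)b(\eta)g(\eta,\chi)w(\eta)\,\mu(d\eta).$$

In $\mathcal E(G_i'w,w')$, the first term pairs $\nabla_\chi w(\eta)$ with $\nabla_\chi w'(\xi_i)$ through the weight

$$F'(\xi_i,\eta)\,b(\xi_i)b(\eta)b(\chi)\,\tilde\gamma(\xi_i,\chi)\tilde\gamma(\eta,\chi).$$

Its contribution is thus symmetric in $w$ and $w'$. By Cauchy–Schwarz, the square of the second term is at most $CN^{-1}\int b(\eta)g(\eta,\chi)w(\eta)^2\mu(d\eta)$. Integration over $\chi$ supplies another factor $1/N$. Hence

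$$|\mathcal E(G_i'w,w')-\mathcal E(w,G_i'w')|\le CN^{-1/2}\big(\|w\|_2\,\mathcal E(w',w')^{1/2}+\|w'\|_2\,\mathcal E(w,w)^{1/2}\big).$$

For bounded $w,w'$, apply this to the $s$-derivative of $\langle G_i'e^{-sA}w,e^{-(t-s)A}w'\rangle$, and use the spectral bound $\mathcal E(e^{-sA}w,e^{-sA}w)\le\|w\|_2^2/s$. Integrating over $0<s<t$ gives

$$\sup_{t\le\tau}\|[e^{-tA},G_i']\|_2=O(N^{-1/2}).$$

Put $G'=\sum_iG_i'$. The $m$th term in the Dyson series for $e^{-\tau(A+G')}$ integrates $(-1)^me^{-s_0A}G'\cdots G'e^{-s_mA}$ over a simplex of volume $\tau^m/m!$. Moving all semigroup factors to the left costs $m$ commutators. Summing over $m$, we get

$$e^{-\tau(A+G')}=e^{-\tau A}e^{-\tau G'}+O(N^{-1/2}).$$

In the same way, $e^{-\tau G'}=\prod_ie^{-\tau G_i'}+O(1/N)$. This proves (6).

*Step 3: conclusion.* Both operators in (6) have $L^1$ norm at most $e^{4cBj\tau}$. By interpolation their difference tends to zero on $L^p$. The product has $L^p$ norm at most $1/2$ by Step 1, so $\|e^{-\tau H_j}\|_p\le3/4$ for large $N$. Also $\|e^{-tH_j}\|_p\le e^{4cBj\tau}$ for $t\le\tau$. The lemma follows from $H_j^{-1}=\int_0^\infty e^{-tH_j}dt$. ∎

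### 4.3. Cumulants of the cell counts

**Proposition 5.** *For $a\le\zeta$ put $\Psi(u)=\log\tilde Z(ae^u)$. For every $k\ge1$ and $\varepsilon>0$, all partial derivatives of $\Psi$ of order $k$ are $O(N^{1+\varepsilon})$, uniformly in $a\le\zeta$ and $u\in U$.*

**Proof.** Fix $u\in U$, and use the notation above for the activity $ae^u\le B$. For $1<p<2$ define

$$|h|_m=\max_{1\le j\le m}N^{(j-1)/p}\|\nabla^jh\|_p .$$

Applied to $Sh$, relation (5) reads

$$H_j\nabla^jSh=\nabla^jh+\sum_{|J|\ge2}(-1)^{|J|}R_J\nabla^{j-|J|+1}Sh .$$

Lemma 4, the bounds (2) and induction on $j$ give the first of the estimates

$$|Sh|_m\le C|h|_m,\qquad|T_ih|_m\le CN^{1-1/p}|h|_{m+1},\qquad|\pi(T_ih)|\le CN|h|_1. \tag{7}$$

The second follows from (2) and (4). The third follows from $|\pi(T_ih)|\le N\|\nabla h\|_1$.

Multiply the activity on $E_i$ by $1+t_i$. The new law $\pi^t$ is invariant for $\mathcal L+T^t$, where $T^t=\sum_it_iT_i$. Testing invariance against $Sh$ gives $\pi^t(h)=\pi(h)+\pi^t(T^tSh)$. On iterating, we see that the term of degree $m$ in the Taylor expansion of $\pi^t(h)$ at $t=0$ is $\pi((T^tS)^mh)$.

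Take $h=n_l$, the number of points in $E_l$. Then $\pi(n_l)\le BN$ and $|n_l|_m\le C$. By (7), the Taylor coefficients of degree $m$ are $O(N^{1+m(1-1/p)})$. But $\pi^t(n_l)$ is the value of $\partial_l\Psi$ at the point with coordinates $u_i+\log(1+t_i)$. The chain rule finishes the proof, once $p$ is chosen with $k(1-1/p)\le\varepsilon$. ∎

## 5. Estimation of normalising constants

By Proposition 5, $\Psi$ is accurately described by a small number of polynomial pieces. The integrand in Lemma 2 may still have several narrow peaks or ridges, and a grid fine enough to resolve them would have of order $N^{r/2}$ points. The next lemma avoids such a grid.

### 5.1. Integrating the exponential of a polynomial

We use the Tarski–Seidenberg theorem (Basu et al., 2006): a first order formula over the reals is equivalent to a Boolean combination of polynomial inequalities in its free variables. A fixed formula can thus be tested in a bounded number of operations, whatever the values of its parameters. Moreover, the subsets of the line that it defines are unions of boundedly many intervals and points.

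**Lemma 6.** *Fix the dimension $r$ and a degree. Let $Q$ be a polynomial of at most that degree with $|Q|\le N^2$ on $[0,1]^r$, and put $\mathcal I=\int_{[0,1]^r}e^Q$. For large $N$, one can generate in $O(\log N)$ operations a random variable $Y$ with*

$$0\le Y\le C(\log N)^{r+1}\mathcal I,\qquad(1-N^{-2})\mathcal I\le\mathbb EY\le\mathcal I .$$

**Proof.** Let $L=\lceil C_1\log N\rceil$, with $C_1$ large. Let $\mathcal A\subset[0,1]^m$ be defined by a fixed formula with real parameters, and write $|\mathcal A|$ for its volume. By induction on $m$ we generate, in $O(L)$ operations, a point $x$ and a weight $W$ such that:

- $0\le W\le(2L)^m|\mathcal A|$;
- the measure $\mathbb E[W\delta_x]$ has a density $\psi\le\mathbf 1_{\mathcal A}$, with $\int(\mathbf 1_{\mathcal A}-\psi)\le C2^{-L}$.

For $m=0$, let $W$ indicate that $\mathcal A$ is non-empty. For $m\ge1$, let $\ell(x')$ be the length of the fibre of $\mathcal A$ over $x'\in[0,1]^{m-1}$. The condition $\ell(x')>s$ is first order, since it says that the fibre contains a bounded number of disjoint intervals of total length above $s$. Choose $i$ uniformly from $\{0,\dots,L-1\}$, and generate $(x',W')$ for the set

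$$\mathcal A_i=\{x':2^{-i-1}<\ell(x')\le2^{-i}\}.$$

By bisection, find the union of the dyadic intervals of length $2^{-L}$ contained in the fibre over $x'$. This takes $O(L)$ tests, and the union has length $\ell'\ge\ell(x')-C2^{-L}$. Choose the last coordinate uniformly from it and put $W=LW'\ell'$. If $W'$ or $\ell'$ vanishes, return weight zero.

The first property follows from $|\mathcal A_i|2^{-i}\le2|\mathcal A|$. For the second, note that the sets $\mathcal A_i$ are disjoint. The volume lost through short fibres, trimming and the induction hypothesis is at most $2^{-L}+C2^{-L}+\sum_i2^{-i}C2^{-L}$. This completes the induction.

Now find by bisection a number $q$ with $q-1\le\max Q\le q$. As the degree is fixed, the gradient of $Q$ is $O(N^2)$, so $\mathcal I\ge e^qN^{-2r}/C$. Furthermore

$$\mathcal I=\int_{-\infty}^qe^t\,|\{Q\ge t\}|\,dt .$$

Draw $t$ uniformly from $[q-L,q]$, generate $W$ for $\{Q\ge t\}$, and put $Y=Le^tW$. The bound on $Y$ follows from $e^t|\{Q\ge t\}|\le\mathcal I$. Finally $0\le\mathcal I-\mathbb EY\le Ce^q2^{-L}$, which is at most $N^{-2}\mathcal I$ if $C_1$ is large. ∎

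### 5.2. The estimator

For an activity $a'\le B$, differentiating $\log\tilde Z(sa')$ in $s$ gives

$$\log\tilde Z(a')=\mathbb E\Big[Na'(\xi)\prod_{\eta\in\mathbf y}\tilde\gamma(\xi,\eta)\Big]. \tag{8}$$

Here $s$ is uniform on $(0,1)$, the pattern $\mathbf y$ has activity $sa'$ and interaction $\tilde\gamma$, and $\xi$ is an independent draw from $\mu$.

**Algorithm 1.** The input is an activity $a\le\zeta$. Divide $U$ into $\lceil N^{1/(2r)}\rceil^r$ equal cubes, and place in each a regular grid with $8r$ nodes per axis.

1. At each node $u$, estimate $\Psi(u)$ by averaging $\lceil N^4\log^4N\rceil$ independent copies of the variable in (8), with $a'=ae^u$. Obtain $\mathbf y$ each time by running the birth-and-death process from $\emptyset$ for time $(B+2)N$.
2. On each cube, let $\hat\Psi$ be the tensor product polynomial that interpolates these estimates.
3. On each cube, estimate $\int\varphi e^{\hat\Psi}$ by rescaling to $[0,1]^r$ and averaging $\lceil N^3\rceil$ copies of the variable in Lemma 6.
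4. Return the logarithm of the sum over the cubes, truncated to $[0,\zeta e^cN]$. Call it $X(a)$.

**Proposition 7.** *For large $N$ and every $a\le\zeta$, we have $|\mathbb EX(a)-\log Z(a)|\le1/N$. If $a$ can be evaluated in $O(N)$ operations, Algorithm 1 has expected cost $O(N^8)$.*

**Proof.** There are $O(N^{1/2})$ cubes and nodes. The variable in (8) lies in $[0,BN]$, and by Lemma 3 its bias in step 1 is at most $BNe^{-N}$. By Hoeffding's inequality, all node values have error $O(1/(N\log N))$, except on an event of probability $O(N^{-3})$.

On a cube, $\Psi$ differs from its Taylor polynomial of degree $8r-1$ by

$$O\big(N^2(N^{-1/(2r)})^{8r}\big)=O(N^{-2}),$$

by Proposition 5. Interpolation reproduces that polynomial, and its norm as a map from node values to the supremum norm depends only on $r$. Hence $\sup_U|\hat\Psi-\Psi|=o(1/N)$ outside the exceptional event.

In all cases, $\log\varphi+\hat\Psi$ is a polynomial of bounded degree and of size $O(N)$ on each cube. So Lemma 6 applies. By Hoeffding's inequality again, step 3 has relative error $O(N^{-5/4})$ on all cubes, except with probability $O(N^{-3})$.

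With Lemma 2(ii), it follows that $|X(a)-\log Z(a)|=o(1/N)$ with probability $1-O(N^{-3})$. By (1) and the truncation, the error is always $O(N)$. This proves the first claim.

One run in step 1 involves $O(N^2)$ proposed births and deaths. Each has expected cost $O(N)$, by Poisson domination. Step 1 therefore costs $O(N^{1/2}\cdot N^4\log^4N\cdot N^3)=O(N^8)$, and the other steps cost less. ∎

## 6. The exact algorithm

### 6.1. Description

Let $a\le z$ be the target activity, and take $N$ large. Put

$$\delta=1/N,\qquad n^*=\lfloor8ze^cN\rfloor,\qquad a_0=e^{3\delta}a,\qquad\zeta=2z\exp\{c(8ze^c+1)\}.$$

For an activity $a'$ and $(s,\xi)\in(0,1)\times E$, define $a'_{s,\xi}=s\,a'\,\gamma(\xi,\cdot)$. Differentiating $Z(sa')$ in $s$ gives

$$Z(a')=1+N\int_0^1\!\!\int a'(\xi)\,Z(a'_{s,\xi})\,\mu(d\xi)\,ds. \tag{9}$$

Since $\gamma\le e^{c/N}$, every activity obtained from $a_0$ by at most $n^*+1$ such updates is bounded by $\zeta$. It can be evaluated in $O(N)$ operations. For these activities define

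$$\hat Z(a')=\exp\mathbb EX(a').$$

This number is not random, and by Proposition 7 it lies within a factor $e^{\pm\delta}$ of $Z(a')$. We never compute it. We only toss coins whose success probabilities involve it.

The function $t\mapsto\log Z(e^ta')$ is convex. By (1), therefore,

$$Z(e^ta')\le Z(a')\exp(t\zeta e^{c+1}N),\qquad0\le t\le1. \tag{10}$$

As $Z$ is increasing and $a'_{s,\xi}\le e^{c/N}a'$, the ratios $\rho=\hat Z(a'_{s,\xi})/\hat Z(a')$ are bounded by the constant $\rho_0=\exp(2+c\zeta e^{c+1})$.

We need the *linear Bernoulli factory* of Huber (2016). Given $\kappa>1$, $\varepsilon\in(0,1)$ and independent coins of unknown success probability $p$ with $\kappa p\le1-\varepsilon$, it produces a coin of success probability exactly $\kappa p$, using $O(\kappa/\varepsilon)$ tosses in expectation. The other constructions in the next lemma are related to those of Dughmi et al. (2017) and Stumpf-Fétizon and Gonçalves (2025).

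**Lemma 8.** *Coins with success probabilities $1/\hat Z(a')$ and $\rho/(\rho_0+1)$ can be generated with $O(N^2)$ expected calls to Algorithm 1.*

**Proof.** Let $2^k$ be the least power of two above $\zeta e^cN$. Comparing $2^{-k}X(a')$ with a uniform variable gives a coin of probability $p=2^{-k}\log\hat Z(a')$. Likewise we have a coin of probability $p'=2^{-k}\log\hat Z(a'_{s,\xi})$. A Poisson number of $p$-coins, with mean $t$, all fail with probability $e^{-tp}$. The choice $t=2^k$ gives the first coin.

For the second, pick an $e^{-p}$-coin or an $e^{-p'}$-coin with equal probability, toss it, and repeat until a success occurs. The event that the successful coin is of the first kind has odds $e^{p'-p}$, and the expected cost is $O(1)$ calls.

The odds of any coin can be squared by tossing it in pairs until the two results agree. This takes at most four tosses in expectation. After $k$ squarings we have a coin of odds $\rho$, and hence of probability $q=\rho/(1+\rho)$, at an expected cost of $O(4^k)=O(N^2)$ calls.

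Put $\lambda=(\rho_0+1)/(\rho_0+2)$. Then $q/\lambda\le1-(\rho_0+1)^{-2}$, so the linear factory gives a $(q/\lambda)$-coin from $O(1)$ tosses. Draw $i\ge1$ with probability $(1-\lambda)\lambda^{i-1}$, and declare success if $i$ such coins all succeed. The success probability is

$$\frac{1-\lambda}\lambda\sum_{i\ge1}q^i=\frac\rho{\rho_0+1}.\qquad∎$$

Define a measure $\sigma_{a'}$ on $\{\text{stop}\}\cup((0,1)\times E)$ by

$$\sigma_{a'}(\text{stop})=\frac{e^{-3\delta}}{\hat Z(a')},\qquad\sigma_{a'}(ds,d\xi)=e^{-3\delta}Na'(\xi)\frac{\hat Z(a'_{s,\xi})}{\hat Z(a')}\,ds\,\mu(d\xi).$$

By (9), its total mass lies in $[e^{-5\delta},e^{-\delta}]$. A *draw* from $\sigma_{a'}$ returns an outcome according to this measure, and fails with the remaining probability.

To make a draw, put $\Gamma=N\zeta(\rho_0+1)$ and use trials of the following form.

- With probability $1/2$, propose "stop" and accept with probability $e^{-3\delta}/(\Gamma\hat Z(a'))$.
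- Otherwise, propose $(s,\xi)$ from $ds\,\mu(d\xi)$ and accept with probability $e^{-3\delta}\,\dfrac{a'(\xi)}\zeta\,\dfrac{\rho}{\rho_0+1}$.

Lemma 8 supplies the coins, and accepted proposals have the sub-probability law $\sigma_{a'}/(2\Gamma)$. Apply the linear factory to the acceptance indicators, with $\kappa=2\Gamma$ and $\varepsilon=1-e^{-\delta}$. This gives a coin whose success probability is the mass of $\sigma_{a'}$. If it succeeds, run fresh trials until one is accepted and return its proposal. A draw uses $O(N^2)$ trials in expectation.

**Algorithm 2.** Perform independent rounds until one returns a configuration. A round carries out step 1 or step 2, each with probability $1/2$.

1. Start with $a'=a_0$ and $\mathbf y=\emptyset$, and draw repeatedly from $\sigma_{a'}$:
   - if the draw fails, abandon the round;
   - if the outcome is "stop", return $\mathbf y$;
   - if the outcome is $(s,\xi)$, add $\xi$ to $\mathbf y$ and replace $a'$ by $a'_{s,\xi}$, abandoning the round if $\mathbf y$ now has more than $n^*$ points.
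2. Choose $n>n^*$ with probability $(ze^cN)^n/n!$, and abandon the round with the remaining probability. Let $\mathbf y$ consist of $n$ independent draws from $\mu$. Return $\mathbf y$ with probability
$$\frac{w_a(\mathbf y)}{(ze^cN)^n}\cdot\frac{e^{-3\delta}}{\hat Z(a_0)},$$
and otherwise abandon the round.

Step 2 is well defined by (1), (A2) and Lemma 8.

### 6.2. Proof of correctness and running time

**Proof of Theorem 1.** For $N$ below any fixed bound, rejection sampling from a Poisson process of intensity $ze^cN$ has bounded expected cost, by (A2) and (1). We may thus assume that $N$ is large enough for all the preceding results.

In step 1, the activity after outcomes $(s_1,\xi_1),\dots,(s_i,\xi_i)$ is

$$a_i=s_1\cdots s_i\,a_0\prod_{l\le i}\gamma(\xi_l,\cdot).$$

The ratios of $\hat Z$ telescope. For $n\le n^*$, the density of $n$ insertions followed by "stop" is therefore

$$\frac{e^{-3\delta(n+1)}}{\hat Z(a_0)}N^n\prod_{i=1}^na_{i-1}(\xi_i)=\frac{e^{-3\delta}}{\hat Z(a_0)}\,w_a(\mathbf y)\prod_{i=1}^ns_i^{\,n-i}.$$

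Integrating out $s_1,\dots,s_n$ produces the factor $1/n!$. So step 1 returns $(\xi_1,\dots,\xi_n)$ with density

$$\frac{e^{-3\delta}}{\hat Z(a_0)}\cdot\frac{w_a(\mathbf y)}{n!}.$$

Step 2 gives the same expression for $n>n^*$. The output of one round thus has the sub-probability law

$$\frac{e^{-3\delta}Z(a)}{2\hat Z(a_0)}\;\pi_a .$$

It follows that Algorithm 2 returns a configuration with law exactly $\pi_a$. By Proposition 7 and (10) with $t=3/N$, the prefactor is bounded below by a positive constant. The expected number of rounds is $O(1)$.

Step 1 makes $O(N)$ draws. In expectation, a draw uses $O(N^2)$ trials, a trial uses $O(N^2)$ calls to Algorithm 1, and a call costs $O(N^8)$ operations. Every subroutine uses fresh randomness and satisfies its bound uniformly in its input, so these expectations multiply. The total is $O(N^{13})$.

In step 2, generating $\mathbf y$ and evaluating its weight has expected cost $O(N+\sum_nn^2e^{-n})$, by (1). The final coin costs $O(N^{10})$. This completes the proof. ∎

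## 7. Conclusion

In a fixed window, thin hard rods and stable, weakly interacting marked point processes can be simulated exactly in expected polynomial time at every fixed reduced intensity, with one exponent for all models satisfying (A1)–(A3). A finite partition of locations and marks is used, as in the Gibbs sampler of van Lieshout and Stoica (2006). Here it carries only an auxiliary Gaussian field, so it causes no discretisation error. Any competition between phases takes place in that field, whose dimension does not grow with $N$.

The result is a complexity bound, and the algorithm is not proposed for practical use. The exponent has not been optimised, and the constant grows very rapidly with $z$ and with the size of the window relative to the objects. The theorem does not cover intensities that tend to infinity while the interaction is held fixed. It also leaves open whether thin rods in the aligned regime can be simulated in time polynomial in the volume of the window.
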